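# The Optimal Order of a Curved Path for Following Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton penalty method of Coleman, Liu and Yuan searches along a curved path that follows a constraint level set to third order, using one Jacobian and one extra constraint evaluation. We determine the best order obtainable from one Jacobian and $k$ extra evaluations of a vector of $m$ constraints, when the tangential component of the step is prescribed and arithmetic is exact. It is the coefficient of $w^k$ in

$$\frac{2+w+\cdots+w^m}{1-\sum_{d\ge0}w^{\binom{m+d}{m}}}.$$

A least-norm interpolation scheme attains this order for all $C^{k+2}$ constraints of full rank, with no general position assumption. Conversely, every measurable adaptive scheme with bounded trial points fails to exceed it on almost every polynomial constraint function of degree $2k+2$. In particular, repeating the second-order correction is optimal exactly when $k\le m$.

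**Keywords:** equality constraints, curvilinear search, second-order correction, quadratic penalty function, optimal order, lower bounds

## 1. Introduction

Many methods for the problem

$$\text{minimize }\{f(x):c(x)=0\},\qquad c:\Re^n\to\Re^m,\quad m<n,$$

bend a tangential step back toward the constraints. Such a correction is attractive for three reasons:

- It needs new values of $c$ but no new derivatives.
- It reuses a factorization that is already available.
- It reduces the growth of the penalty term along the step.

Coleman, Liu and Yuan [6] build a quasi-Newton method for $p_\mu=f+\|c\|^2/(2\mu)$ around this device. Let $A=\nabla c(x)$ have full column rank, let $A=YR$ be its QR factorization, and let the columns of $Z$ be an orthonormal basis for the null space of $A^T$. Their path is

$$u(h)=x+Zh+YR^{-T}[c(x)-c(x+Zh)],\tag{1.1}$$

and their Lemma 2.1 shows that $c(u(h))-c(x)=O(\|h\|^3)$.

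The exponent matters for the length of the step. If a path from a feasible point has order $\omega$ in place of 3, then the penalty term is $O(\|h\|^{2\omega}/\mu)$. This is negligible beside a first-order decrease in $f$ as long as $\|h\|\ll\mu^{1/(2\omega-1)}$. We ask how large $\omega$ can be when $k$ evaluations of $c$ are allowed.

Put $N_d=\binom{m+d}{m}$. Define $\omega_k=0$ for $k<0$ and

$$\omega_k=k+2\quad(0\le k\le m),\qquad \omega_k=\sum_{d\ge0}\omega_{k-N_d}\quad(k>m).\tag{1.2}$$

We consider paths that, like (1.1), satisfy $Z^T(u(h)-x)=h$. Our results are as follows.

- Order $\omega_k$ is attained for every $C^{k+2}$ function $c$ with $A$ of full rank (Theorem 2.1). For $k=1$ the path is (1.1).
- No measurable scheme with trial points in a bounded set has higher order (Theorem 3.1). The trial points may be chosen adaptively, may have any tangential components, and may be clustered to form difference quotients.
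- The optimal order grows like $\rho_m^k$, where $\sum_{d\ge0}\rho_m^{-N_d}=1$. Here $\rho_1=2$, $\rho_2\approx1.550$, and $\rho_m-1\sim(\ln m)/m$ (Section 4).

Thus each of the first $m$ evaluations raises the order by only one, and geometric growth begins after that.

### 1.1. *Related and supporting work*

The last term in (1.1) is a second-order correction; see Fletcher [7]. Repeating it, as is done in [18], is the chord method and gives order $k+2$. The limit of these repetitions is the orthographic retraction [1]. Recent work on retractions and their accuracy includes [5, 10]. A one-query minimax bound for locating the zero of a scalar function on a ray is given in [19].

The closest earlier results concern root-finding. For one equation, Brent, Winograd and Wolfe [3] show that the order per function evaluation is at most 2, and Kung and Traub [14] construct multipoint methods whose order doubles with each evaluation. The growth rate for $m=1$ is therefore classical.

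For systems, the sequential secant method has R-order at least the positive root of $\rho^{m+1}=\rho^m+1$, provided the iterates remain uniformly in general position [16]. This corresponds to the first two terms of the sum in (1.2). Jankowska [12] studies how the order of secant methods depends on the position of the points, and Brent [2] compares the efficiencies of methods for systems. We know of no earlier determination of the optimal order over all adaptive choices of points when $m\ge2$.

Several of our tools are standard. Least-norm interpolation and its error bound go back to Golomb and Weinberger [9]. Related secant methods are the projected updates of Gay and Schnabel [8] and the kernel methods of Hennig and Kiefel [11]. Conditioning a Gaussian measure on adaptive observations is a basic technique of information-based complexity [17]. The new ingredient is a recursion for certain volumes attached to the unknown derivatives of $c$. It gives both the upper and the lower bound.

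### 1.2. *Organization*

Section 2 introduces the volumes and the algorithm. Section 3 proves the lower bound. Values of the optimal order are given in Section 4, and Section 5 discusses the scope of the results.

## 2. Algorithm

Fix $k\ge1$. In the coordinates $z=(\tau,v)\in\Re^{n-m}\times\Re^m$, write

$$F(\tau,v)=c(x+Z\tau+YR^{-T}v)-c(x)=v+G(\tau,v).$$

Then $G(0)=0$ and $\nabla G(0)=0$.

A *scheme* is given $x$, $c(x)$, $A$, its factorization, and a vector $h$ with $0<t=\|h\|\le1$. It evaluates $F$ at trial points $z_0,\dots,z_{k-1}$, each of which may depend on the earlier answers. It then returns $v_k\in\Re^m$. Its path is $u(h)=x+Zh+YR^{-T}v_k$, so that $c(u(h))-c(x)=F(h,v_k)$.

Fix $D\ge2k+2$. Let $\mathcal P$ be the span of the monomials $z^\alpha$ with $2\le|\alpha|\le D$. We make these monomials orthogonal, with $\|z^\alpha\|^2=\alpha!/|\alpha|!$. The reproducing kernel of $\mathcal P$ is then $\kappa(z^Tz')$, where $\kappa(y)=y^2+\cdots+y^D$.

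The symbols $\lesssim$ and $\gtrsim$ denote inequalities that hold up to a positive constant factor for all sufficiently small $t$. The constants may depend on $n,k,D$, on a bound for $G$, and on a ball containing the trial points. They never depend on $h$ or on the positions of those points.

For $P\in\mathcal P$ and $\|v\|\le t$ we have

$$|P(h,v)|\lesssim t^2\|P\|,\qquad\|\nabla P(h,v)\|\lesssim t\|P\|.\tag{2.1}$$

Similar bounds hold for $G$. Hence, if $H$ is either $G$ or an element of $\mathcal P^m$ of bounded norm, the map $v\mapsto-H(h,v)$ is a contraction of the ball $\|v\|\le t$ for small $t$. Its fixed point $a(H)$ is $O(t^2)$, and on this ball

$$\tfrac12\|v-a(H)\|\le\|v+H(h,v)\|\le\tfrac32\|v-a(H)\|.\tag{2.2}$$

We write $a=a(G)$ and $z_*=(h,a)$. This is the point that a scheme must approximate.

We use Kergin interpolation [13] in the following form. The bound follows from the integral formula of Micchelli [15].

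**Lemma 2.1.** *Let $K\subset\Re^n$ be a closed ball, let $\phi\in C^l(K)$, and let $y_0,\dots,y_l\in K$, with repetitions allowed. There is a polynomial of degree at most $l$ that matches all derivatives of $\phi$ of order less than $i$ at every point listed $i$ times. Its coefficients are bounded by $C(K,l)\|\phi\|_{C^l(K)}$.*

### 2.1. *The volumes*

Suppose that the trial points are distinct and nonzero. The perturbations that the first $j$ evaluations cannot detect form the space

$$\mathcal I_j=\{P\in\mathcal P:P(z_0)=\cdots=P(z_{j-1})=0\}.$$

Let $r_j(v)$ be the norm of the functional $P\mapsto P(h,v)$ on $\mathcal I_j$, and put $r_j=r_j(a)$. By (2.1), on $\|v\|\le t$ the function $r_j(\cdot)$ is $O(t^2)$ and has Lipschitz constant $O(t)$.

We shall form products and compositions whose degrees are bounded but may exceed $D$. Suppose that such a polynomial $\phi$ vanishes to second order at $0$ and vanishes at $z_0,\dots,z_{j-1}$, where $j<k$. Apply Lemma 2.1 at $0,0,z_0,\dots,z_j$ and at one further point listed $k+1$ times. There are at most $2k+3$ points, so the result lies in $\mathcal I_j$. It has the same value as $\phi$ at $z_j$ and the same derivatives up to order $k$ at the further point. Its norm is at most a constant times the largest coefficient of $\phi$. We call this *reducing* $\phi$. The further point is $z_*$ unless stated otherwise.

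For $0\le d\le k$ let

$$\mathcal I_j^d=\{P\in\mathcal I_j:\partial_v^\alpha P(z_*)=0\text{ for }|\alpha|<d\},\qquad L_dP=\big(\partial_v^\alpha P(z_*)\big)_{|\alpha|=d}.$$

The map $L_d$ has $q_d=N_d-N_{d-1}$ components, where $N_{-1}=0$. Let $\sigma_{d,1}\ge\cdots\ge\sigma_{d,q_d}$ be its singular values on $\mathcal I_j^d$. Arrange all these numbers in one list,

$$\sigma_{0,1};\quad\sigma_{1,1},\dots,\sigma_{1,m};\quad\sigma_{2,1},\dots,$$

and number the entries from $0$. Entry $\nu$ belongs to the degree

$$d_\nu=\min\{d:N_d>\nu\}.$$

Let $V_\nu^{(j)}$ be the product of entries $0,\dots,\nu$. In particular, $V_0^{(j)}=r_j$. Taking differences in $k$ shows that (1.2) is equivalent to

$$\omega_k=2+\min\{k,m\}+\sum_{\nu=1}^k(d_\nu-1)\,\omega_{k-\nu}\qquad(k\ge0).\tag{2.3}$$

The *volume* of a family of functionals on a Euclidean space is the square root of its Gram determinant. If the family is split into two parts, its volume is the volume of the first part times the volume of the second part restricted to the kernel of the first.

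Let $W_d^{(j)}(v)$ be the volume on $\mathcal I_j$ of the functionals $P\mapsto\partial_v^\alpha P(h,v)$ with $|\alpha|<d$. Its square is a polynomial in $v$ of bounded degree. By the splitting rule, $W_d^{(j)}(a)$ is the product of all entries of degree less than $d$.

Now consider the evaluation at $z_j$. Let $s$ be the norm of $P\mapsto P(z_j)$ on $\mathcal I_j$, which is positive by Lemma 2.1. Put

$$\lambda(P)=P(z_j)/s,\qquad\theta_d=\big\|\lambda|_{\mathcal I_j^d}\big\|,\qquad\delta=\|z_j-z_*\|.$$

Primed singular values refer to $\mathcal I_{j+1}$.

**Lemma 2.2.** *Let $0\le j<k$.*

*(a) For $0\le\nu\le k$, we have $t^{2+\min\{\nu,m\}}\lesssim V_\nu^{(0)}\lesssim t^{2+\min\{\nu,m\}}$.*

*(b) Every singular value in the list for $\mathcal I_j$ is $\gtrsim r_j$.*

*(c) Let $1\le\nu\le k$, $d=d_\nu$ and $i=\nu-N_{d-1}$. Then*

$$V_\nu^{(j)}=W_d^{(j)}(a)\,\sigma_{d,1}\cdots\sigma_{d,i+1},\qquad V_{\nu-1}^{(j+1)}=W_d^{(j)}(a)\,\theta_d\,\sigma'_{d,1}\cdots\sigma'_{d,i}.\tag{2.4}$$

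**Proof:** The upper bound in (a) follows from (2.1). For the lower bound let $\chi(z)=\tau^Th/t$. The polynomials

$$\chi^{\max\{2-d,0\}}\,(v-a\chi/t)^\alpha,\qquad|\alpha|=d,$$

have bounded norm in $\mathcal P$. On $\tau=h$ they equal $t^{\max\{2-d,0\}}(v-a)^\alpha$. So all singular values of degree $d$ are $\gtrsim t^{\max\{2-d,0\}}$.

For (b), take a unit $P_0\in\mathcal I_j$ with $P_0(z_*)=r_j$ and reduce the products $(v-a)^\alpha P_0$.

For (c), adjoin $\lambda$ to the functionals defining $W_d^{(j)}(a)$ and apply the splitting rule in both orders. Since $\lambda$ has norm one and kernel $\mathcal I_{j+1}$, this gives

$$W_d^{(j+1)}(a)=W_d^{(j)}(a)\,\theta_d\qquad(1\le d\le k).\tag{2.5}$$

Now (2.4) follows from the definitions. □

### 2.2. *The algorithm*

The algorithm in Figure 1 replaces $G$ by its interpolant of least norm in $\mathcal P^m$ and evaluates $F$ at the zero of the resulting model.

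> Set $v_0\leftarrow0$.
>
> **for** $j=0,\dots,k-1$
>
> 1. Set $z_j\leftarrow(h,v_j)$ and evaluate $F(z_j)$. If it is zero, return $v_j$.
> 2. Find $w_0,\dots,w_j\in\Re^m$ such that $G_{j+1}(z)=\sum_{i\le j}w_i\,\kappa(z^Tz_i)$ satisfies $G_{j+1}(z_l)=F(z_l)-v_l$ for all $l\le j$.
> 3. Let $v_{j+1}$ solve $v+G_{j+1}(h,v)=0$ with $\|v\|\le t$. If there is not exactly one solution, return $v_j$.
>
> **end**
>
> Return $v_k$.

*Figure 1.* Algorithm 1.

The trial points are distinct, because the model agrees with $F$ at the earlier ones and $F$ is nonzero there. Hence the linear system in step 2 is nonsingular. Since $G_1(h,\cdot)$ is constant, the first step gives $v_1=-F(h,0)$ for small $h$. This is the path (1.1).

**Theorem 2.1.** *Suppose that $c$ is $C^{k+2}$ near $x$ and that $A$ has full column rank. Then the path of Algorithm 1 satisfies*

$$c(u(h))-c(x)=O(\|h\|^{\omega_k})\qquad\text{as }h\to0.$$

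**Proof:** Put $G_0=0$. For $j\le k$, interpolate $G$ at $0,0,z_0,\dots,z_{j-1},z_*$ by Lemma 2.1. This gives $\tilde G\in\mathcal P^m$ of bounded norm. The least-norm interpolant $G_j$ is the orthogonal projection of $\tilde G$ onto $(\mathcal I_j^\perp)^m$. Hence $G_j$ has bounded norm, and step 3 has exactly one solution for small $t$.

Moreover $\tilde G-G_j\in(\mathcal I_j)^m$, so $\|G(z_*)-G_j(z_*)\|\lesssim r_j$. By (2.2),

$$\|v_j-a\|\lesssim r_j.\tag{2.6}$$

If the algorithm finds an exact zero there is nothing to prove. We may therefore assume that $r=r_j>0$ for $j<k$. Then $\delta\lesssim r$, and the Lipschitz bound on $r_j(\cdot)$ gives $s=r_j(v_j)\ge r/2$.

Let $\nu,d,i$ be as in Lemma 2.2(c), and define on $\mathcal I_j^d$ the linear map

$$\Lambda P=\big(L_dP,\ r^{1-d}\lambda(P)\big).$$

For $P\in\mathcal I_j^d$, Taylor's theorem gives $|P(z_j)|\lesssim r^d\|L_dP\|+r^{d+1}\|P\|$. Thus

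$$\|\Lambda P\|\lesssim\|L_dP\|+r\|P\|.$$

By the min-max principle and Lemma 2.2(b), for $l\le q_d$ the $l$th singular value of $\Lambda$ is $\lesssim\sigma_{d,l}+r\lesssim\sigma_{d,l}$.

Suppose that $\theta_d>0$. Take the first $i$ right singular vectors of $L_d$ on $\mathcal I_{j+1}^d$, and add a unit vector of $\mathcal I_j^d$ orthogonal to $\mathcal I_{j+1}^d$. The functional $\lambda$ vanishes on the first $i$ vectors and has modulus $\theta_d$ on the last. The images under $\Lambda$ of these $i+1$ orthonormal vectors therefore span a volume of at least $r^{1-d}\theta_d\sigma'_{d,1}\cdots\sigma'_{d,i}$. Consequently

$$\theta_d\,\sigma'_{d,1}\cdots\sigma'_{d,i}\lesssim r^{d-1}\sigma_{d,1}\cdots\sigma_{d,i+1},$$

and this also holds when $\theta_d=0$. By (2.4),

$$V_{\nu-1}^{(j+1)}\lesssim r_j^{\,d_\nu-1}V_\nu^{(j)}.$$

Multiplying these inequalities along $j+\nu=l$ yields

$$r_l\lesssim V_l^{(0)}\prod_{\nu=1}^l r_{l-\nu}^{\,d_\nu-1}.$$

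Lemma 2.2(a), (2.3) and induction give $r_l\lesssim t^{\omega_l}$ for $l\le k$. The theorem follows from (2.6) and (2.2). □

## 3. Optimality

We now bound the volumes from below for an arbitrary scheme. The main result is Theorem 3.1. The difficulty is that a scheme may give up accuracy at one step in order to place its trial points in special position.

**Assumption 3.1.** For each $h$, the trial points and the output are Borel functions of the preceding answers. All trial points lie in a fixed ball.

We may suppose that the trial points are distinct and nonzero. A request for the origin or for a repeated point has a known answer, and can be replaced by a request for the first unused point in a fixed list. Put $z_k=(h,v_k)$. Then $z_0,\dots,z_j$ are determined by the first $j$ answers, for $0\le j\le k$.

Let $G$ be a standard Gaussian vector in $\mathcal P^m$. Fix $M\ge1$ and let $\Omega$ be the event $\|G\|\le M$. Our first lemma shows that, after $j$ answers, $a$ is still spread over a ball of radius comparable to $r_j$.

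**Lemma 3.1.** *For every $\epsilon>0$ and every positive integer $l$ there is a $\gamma>0$ such that the following holds for small $t$. If $\Phi$ is a polynomial on $\Re^m$ of degree at most $l$, determined measurably by the first $j$ answers, then*

$$|\Phi(a)|\ge\gamma\sup_{\|v-a\|\le2r_j}|\Phi(v)|\tag{3.1}$$

*on $\Omega$, outside an event of probability at most $\epsilon$.*

**Proof:** Condition on the first $j$ answers. Each answer reveals the coordinates of the components of $G$ along a unit vector that is determined by the earlier answers and orthogonal to the earlier such vectors. By rotation invariance, $G=\bar G+\Gamma$, where $\bar G\in(\mathcal I_j^\perp)^m$ is known and $\Gamma$ is standard Gaussian in $(\mathcal I_j)^m$. We may assume that $\|\bar G\|\le M$, since otherwise $\Omega$ does not occur.

Put $\bar a=a(\bar G)$ and $\bar r=r_j(\bar a)$. On $\Omega$, (2.2) gives $\|a-\bar a\|\le2M\bar r$, and hence $r_j\le2\bar r$ for small $t$. If $\bar r=0$, then (3.1) is trivial. Otherwise the ball in (3.1) lies in the ball $B$ with center $\bar a$ and radius $(2M+4)\bar r$.

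Take a unit $P\in\mathcal I_j$ with $P(h,\bar a)=\bar r$. Decompose $\Gamma=\zeta P+\Gamma'$ orthogonally, so that $\zeta$ is standard Gaussian in $\Re^m$ and independent of $\Gamma'$. Condition also on $\Gamma'$, which we may assume has norm at most $M$. On $\Omega$ the equation $F(h,a)=0$ reads $\zeta=\psi(a)$, where

$$\psi(v)=-\frac{v+\bar G(h,v)+\Gamma'(h,v)}{P(h,v)}.$$

On $B$ the denominator is at least $\bar r/2$, the numerator is $O(\bar r)$, and both have bounded derivatives. So $\psi$ has Lipschitz constant $O(1/\bar r)$ on $B$. Since $\zeta$ has bounded density, for every Borel set $S\subset B$ the conditional probability of $\Omega\cap\{a\in S\}$ is $\lesssim|S|/|B|$.

The inequality of Brudnyi and Ganzburg [4] states that

$$\sup_B|\Phi|\le\big(4m|B|/|S|\big)^l\sup_S|\Phi|$$

for every $S\subset B$ of positive measure. Hence the set on which $|\Phi|<\gamma\sup_B|\Phi|$ occupies a fraction at most $4m\gamma^{1/l}$ of $B$. It remains to take $\gamma$ small. □

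For $j<k$, choose measurably an affine function $\ell_j(v)$ with $\|\nabla\ell_j\|=1$ that vanishes at the $v$-components of all $z_i$ with $\max\{0,j-m+1\}\le i\le j$. This is possible because any $m$ points of $\Re^m$ lie on a hyperplane.

Apply Lemma 3.1 to $\|(h,v)-z_j\|^2$ for $j\le k$, and to $\ell_j(v)$ and $W_d^{(j+1)}(v)^2$ for $j<k$ and $1\le d\le k$. Given $\epsilon>0$, we obtain an event $\Omega'\subset\Omega$ with $\Pr(\Omega\setminus\Omega')\le\epsilon$ on which

$$\|z_j-z_*\|\gtrsim r_j,\qquad|\ell_j(a)|\gtrsim r_j,\tag{3.2}$$

$$W_d^{(j+1)}(a)\gtrsim\sup_{\|v-a\|\le2r_j}W_d^{(j+1)}(v).\tag{3.3}$$

From now on the constants may also depend on $\epsilon$. The next two lemmas are deterministic statements on $\Omega'$.

**Lemma 3.2.** *Let $j<k$ and $r=r_j>0$. On $\Omega'$, for $1\le d\le k$,*

$$\theta_d\gtrsim\delta\,\theta_{d-1},\tag{3.4}$$

$$\theta_d\gtrsim\min\{r,s\}^{d-1}\sigma_{d,1}.\tag{3.5}$$

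**Proof:** Take a unit $P\in\mathcal I_j^{d-1}$ with $\lambda(P)=\theta_{d-1}$. Multiply it by $(z-z_*)^T(z_j-z_*)/\delta$ and reduce. The result lies in $\mathcal I_j^d$, has bounded norm, and has $\lambda$-value $\delta\theta_{d-1}$. This proves (3.4). Since $\theta_0=1$, it follows that $\theta_d\gtrsim\delta^d$.

For (3.5) we use a change of variables that fixes the earlier trial points. Take a unit $P_*\in\mathcal I_j$ with $P_*(z_j)=s$. For $\xi\in\Re^m$ with $\|\xi\|\le1$, let

$$\Psi(\tau,v)=\big(\tau,\ v-\xi P_*(\tau,v)\big).$$

This map fixes $0,z_0,\dots,z_{j-1}$. Because $|P_*(z_*)|\le r$, (2.1) shows that $v\mapsto a+\xi P_*(h,v)$ is a contraction of the ball $\|v-a\|\le2r$. Its fixed point $a'$ satisfies $\Psi(h,a')=z_*$.

Let $N=N_{d-1}$. By Lemma 2.2(b), $W_d^{(j)}(a)>0$. So the orthogonal complement of $\mathcal I_j^d$ in $\mathcal I_j$ has an orthonormal basis $P_1,\dots,P_N$, and

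$$\Big|\det\big[\partial_v^\alpha P_l(z_*)\big]_{|\alpha|<d,\ l\le N}\Big|=W_d^{(j)}(a).$$

Take also a unit $Q\in\mathcal I_j^d$ with $\|L_dQ\|=\sigma_{d,1}$. Compose these $N+1$ polynomials with $\Psi$ and reduce them, using $(h,a')$ as the further point. We obtain $N+1$ elements of $\mathcal I_j$ of bounded norm.

Apply to them the $v$-derivatives of order less than $d$ at $(h,a')$, together with $\lambda$. By the splitting rule, these functionals have volume $W_d^{(j+1)}(a')$. The derivatives annihilate $Q\circ\Psi$. For the other polynomials, the chain rule multiplies the matrix above by a block triangular matrix. Its determinant is $1+O(t)$, since $\Psi$ restricted to $\tau=h$ has Jacobian $I+O(t)$ at $a'$.

The determinant of a matrix of values of functionals is at most their volume times the product of the norms of the vectors. Hence

$$W_d^{(j+1)}(a')\gtrsim W_d^{(j)}(a)\,\big|Q\big(z_j-(0,s\xi)\big)\big|/s.$$

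By (3.3) and (2.5),

$$\theta_d\gtrsim s^{-1}\sup_{\|\xi\|\le1}\big|Q\big(z_j-(0,s\xi)\big)\big|.$$

Up to a constant, the supremum of a polynomial of bounded degree on the unit ball dominates its coefficients. Using the coefficients of degree $d$ in $\xi$, we find a constant $C$ such that

$$\theta_d\gtrsim s^{d-1}\big\|(\partial_v^\alpha Q(z_j))_{|\alpha|=d}\big\|\ge s^{d-1}(\sigma_{d,1}-C\delta).$$

This gives (3.5) if $\sigma_{d,1}\ge2C\delta$. Otherwise $\theta_d\gtrsim\delta^d\gtrsim r^{d-1}\sigma_{d,1}$ by (3.2). □

Inequality (3.5) is weak when $s$ is much smaller than $r$. This happens, for example, when the scheme forms a difference quotient at an earlier trial point. Such evaluations need a separate argument.

**Lemma 3.3.** *Let $k\ge2$, $j<k$, $r=r_j>0$ and $s<r/8$. On $\Omega'$,*

$$\theta_2\gtrsim r\quad\text{if }j<m,\qquad\theta_2\gtrsim\min\{r,\ r_{j-m}^2\}\quad\text{if }j\ge m.$$

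**Proof:** Write $e=z_j-z_*=(e_\tau,e_v)$. By (3.4) and (3.2), we have $\theta_2\gtrsim r\theta_1$ and $\theta_2\gtrsim\delta^2$. We also have $\theta_2\gtrsim\|e_\tau\|$. Indeed, if $e_\tau\ne0$, reduce the product of $P_*$ and $(\tau-h)^Te_\tau/\|e_\tau\|$, which vanishes identically on $\tau=h$.

For any fixed $\eta>0$, the conclusion therefore holds unless

$$\theta_1\le\tfrac12,\qquad\|e_\tau\|\le r,\qquad\delta^2\le\eta r,\qquad\text{and, if }j\ge m,\quad\delta\le\eta\,r_{j-m}.\tag{3.6}$$

Assume (3.6), with $\eta$ a sufficiently small constant. We construct an element of $\mathcal I_j^2$ on which $\lambda$ is large.

Let $P_0\in\mathcal I_j$ be the unit element with $P_0(z_*)=r$. It spans the orthogonal complement of $\mathcal I_j^1$, so $\lambda(P_0)^2=1-\theta_1^2\ge3/4$. Since $|P_0(z_j)|\le s<r/8$ and $\delta^2\le\eta r$, Taylor's theorem gives

$$\left|\frac{e^T\nabla P_0(z_*)}{P_0(z_*)}+1\right|\le\frac14.\tag{3.7}$$

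Next we choose a polynomial $U$. If $j<m$, let $U=\chi^2$, where $\chi(z)=\tau^Th/t$. Then $U(z_*)=t^2\gtrsim r$ and $\nabla_vU=0$.

If $j\ge m$, let $U\in\mathcal I_{j-m+1}$ be the unit element with $U(z_*)=r_{j-m+1}\ge r$. Inequality (3.3), with $d=1$ and with $j-m$ in place of $j$, gives $|U(h,v)|\lesssim U(z_*)$ for $\|v-a\|\le2r_{j-m}$. As $U$ has bounded degree,

$$\|\nabla_vU(z_*)\|\lesssim U(z_*)/r_{j-m}.$$

In both cases $|e_\tau^T\nabla_\tau U(z_*)|\lesssim rt\lesssim t\,U(z_*)$ by (2.1). Thus (3.6) implies

$$\left|\frac{e^T\nabla U(z_*)}{U(z_*)}\right|\le\frac14.\tag{3.8}$$

Regard $\ell=\ell_j$ as a function of $z$. The product $U\ell$ vanishes to second order at $0$ and vanishes at all of $z_0,\dots,z_j$. Since $\ell$ is affine and $\ell(z_j)=0$, we have $e^T\nabla\ell=-\ell(z_*)$.

Put $g=U\ell/P_0$. Logarithmic differentiation, (3.7) and (3.8) give

$$|e^T\nabla g(z_*)|\le\tfrac12|g(z_*)|.$$

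Moreover, by (3.2) and $U(z_*)\gtrsim r$,

$$|g(z_*)|\gtrsim r,\qquad\|\nabla g(z_*)\|\lesssim|g(z_*)|/r.$$

Let $T$ be the first-degree Taylor polynomial of $g$ at $z_*$, and put

$$E=U\ell-P_0T=P_0\,(g-T).$$

Then $E$ vanishes to second order at $0$ and at $z_*$, and it vanishes at $z_0,\dots,z_{j-1}$. Its reduction therefore lies in $\mathcal I_j^2$, and has norm

$$\lesssim1+|g(z_*)|+\|\nabla g(z_*)\|\lesssim|g(z_*)|/r.$$

Finally,

$$|E(z_j)|/s=|\lambda(P_0)|\,|T(z_j)|\ge|g(z_*)|/4.$$

Hence $\theta_2\gtrsim r$. □

The term $r_{j-m}^2$ is harmless because the orders at least double in $m$ steps.

**Lemma 3.4.** *If $m\ge2$, then $\omega_j\ge2\omega_{j-m}$ for all $j$.*

**Proof:** This is trivial for $j<m$. For $j>m$ we have $\omega_j-\omega_{j-1}\ge\omega_{j-m-1}\ge2$. Hence

$$\omega_{m+i}\ge m+2+2i\ge2\omega_i\qquad(0\le i\le m).$$

For $j>2m$, both $\omega_j$ and $\omega_{j-m}$ are given by the sum in (1.2), and the inequality follows term by term by induction. □

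**Theorem 3.1.** *Fix $x$, $c(x)$, a matrix $A$ of full column rank, and $D\ge2k+2$. Consider any scheme with $k$ evaluations that satisfies Assumption 3.1, and any sequence of nonzero vectors $h_i\to0$. For Lebesgue almost every polynomial map $c$ of degree at most $D$ with this value and gradient at $x$, if $u(h_i)\to x$ then*

$$\limsup_{i\to\infty}\frac{\|c(u(h_i))-c(x)\|}{\|h_i\|^{\omega_k}}>0.$$

**Proof:** We first show by induction that, on $\Omega'$,

$$r_l\gtrsim t^{\omega_l}\qquad(0\le l\le k).\tag{3.9}$$

For $l=0$ this is Lemma 2.2(a). Let $m\ge2$, and suppose that (3.9) holds for all indices less than $l$. We claim that for $j<l$ and $1\le d\le k$,

$$\theta_d\gtrsim t^{(d-1)\omega_j}\sigma_{d,1}.\tag{3.10}$$

If $d=1$ or $s\ge r_j/8$, this follows from (3.5). Otherwise Lemmas 3.3 and 3.4 give $\theta_2\gtrsim t^{\omega_j}$. Then (3.4) and (3.2) give $\theta_d\gtrsim t^{(d-1)\omega_j}$, and (3.10) follows because $\sigma_{d,1}\lesssim1$.

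The space $\mathcal I_{j+1}^d$ has codimension at most one in $\mathcal I_j^d$. By interlacing, $\sigma'_{d,i}\ge\sigma_{d,i+1}$ for $i<q_d$. Combining this with (2.4) and (3.10), we obtain

$$V_{\nu-1}^{(j+1)}\gtrsim t^{(d_\nu-1)\omega_j}V_\nu^{(j)}.$$

Multiply these inequalities along $j+\nu=l$. Lemma 2.2(a) and (2.3) then give (3.9).

If $m=1$, the same argument proves (3.9) for $l\le2$. It then uses (3.10) only with $j=0$ or $d=1$, where Lemma 3.4 is not needed. For $j\ge2$ we have $\omega_{j+1}=2\omega_j$, while (2.5), (3.4) and (3.2) give $r_{j+1}=r_j\theta_1\gtrsim r_j^2$. So (3.9) holds for every $m$.

By (3.2) with $j=k$, we conclude that $\|v_k-a\|\gtrsim t^{\omega_k}$ on $\Omega'$. Thus for all $M$ and $\epsilon$ there is a $\gamma'>0$ such that

$$\Pr\big\{\|G\|\le M,\ \|v_k-a\|<\gamma't^{\omega_k}\big\}\le\epsilon\tag{3.11}$$

for all sufficiently small $h$.

Suppose that the conclusion of the theorem fails for some $G$ with $\|G\|\le M$. Then $v_k\to0$ along $h_i$. Near the origin the $v$-Jacobian of $G$ has norm at most $1/2$, so

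$$\|v_k-a\|\le2\|F(h_i,v_k)\|=o(\|h_i\|^{\omega_k}).$$

Such a $G$ belongs to the event in (3.11) for all large $i$. By Fatou's lemma, these $G$ form a set of probability at most $\epsilon$. Since $\epsilon$ and $M$ are arbitrary, and the Gaussian and Lebesgue measures have the same null sets, the proof is complete. □

### 3.1. *Remarks*

The constants in (3.11) depend on the scheme only through the ball containing its trial points. By conditioning on the random choices, (3.11) therefore also holds for randomized schemes.

Theorem 3.1 also limits derivative-free methods for square systems. Suppose that a Borel method uses $k$ values of a map $\phi:\Re^m\to\Re^m$, taken in a bounded set. Suppose that it approximates the zero $a$ near the origin with error at most $C\|a\|^p$, uniformly for all polynomial maps of degree $2k+2$ near the identity. Applying it to $\phi=F(h,\cdot)$ gives a path of order $2p$ for all small $G$. Hence $p\le\omega_k/2$.

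## 4. Numerical values of the order

Table 1 lists the optimal orders, computed from (1.2). The last row is also the order obtained by repeating the correction in (1.1), for every $m$.

*Table 1.* The optimal order $\omega_k$.

| | $k=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $m=1$ | 2 | 3 | 5 | 10 | 20 | 40 | 80 | 160 | 320 |
| $m=2$ | 2 | 3 | 4 | 6 | 9 | 13 | 21 | 33 | 50 |
| $m=3$ | 2 | 3 | 4 | 5 | 7 | 10 | 14 | 19 | 26 |
| $m\ge8$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |

By (1.2),

$$\sum_{k\ge0}\omega_kw^k=\frac{2+w+\cdots+w^m}{1-\sum_{d\ge0}w^{N_d}}.$$

The denominator has a simple zero $1/\rho_m\in(0,1)$. Since $N_0=1$, the triangle inequality shows that it has no other zero of equal or smaller modulus. Hence $\omega_k\sim C_m\rho_m^k$ for some $C_m>0$.

For $m=1,2,3$ the values of $\rho_m$ are approximately $2$, $1.550$ and $1.407$. The classical orders of the secant method are $1.618$, $1.466$ and $1.380$.

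Because $N_d\ge1+dm$, for $0<w<1$ we have

$$w+w^{m+1}<\sum_{d\ge0}w^{N_d}\le\frac{w}{1-w^m}.$$

So $\rho_m$ lies between the positive roots of $\rho^{m+1}=\rho^m+1$ and $\rho^m=\rho^{m-1}+1$. Both roots are $1+(1+o(1))(\ln m)/m$ as $m\to\infty$.

## 5. Discussion and concluding remarks

The third-order estimate of [6] is the best possible for the information that its path uses. With at most $m$ extra evaluations, no scheme has a higher order than the repeated correction. With more than $m$, the repeated correction is no longer optimal, and least-norm interpolation of all the available values is. In particular, spending evaluations on a finite-difference Jacobian never gives a higher order than Algorithm 1.

The results concern the information needed for one point of the path. The tangential component is fixed, one evaluation returns the whole vector $c$, and the constants depend on $k$ and the dimensions. Arithmetic, including the solution of the model equation, is exact and is not counted. We have not analyzed rounding errors in Algorithm 1, or the derivatives of its path that a Wolfe search would require.
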